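# The Exact Minimax Regret for Online Optimization of Smooth Concave Performance Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the regret can be when a concave, $M$-smooth function of the confusion matrix is maximized online over $n$ i.i.d. instances. For $m$ labels and exact conditional probabilities, the OMMA algorithm of Kotłowski et al. (2024) guarantees regret $Mm(1+\ln n)/n$. We show that the leading term can be divided by 12 and by no more: for every $m\ge3$, the minimax regret is $(1+o(1))\frac{Mm}{12}\frac{\ln n}{n}$. In multi-class classification the corresponding factor tends to 8 as the number of classes grows. The upper bound holds for every distribution, with no margin, density or uniqueness condition, and is attained by an algorithm that ignores the labels. OMMA itself is not optimal, as its worst-case regret is asymptotically at least twice the minimax value.

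## 1 Introduction

When a classifier is scored by a non-linear function of its confusion matrix, the best prediction for one instance depends on all the others. An online algorithm must therefore learn about the input distribution even if it knows every conditional label probability. Kotłowski et al. (2024) formalized this problem and proposed OMMA, which predicts with the costs given by the gradient of the metric at the current confusion matrix. For concave and $M$-smooth metrics they bound the regret by $Ma(1+\ln n)/n$, plus a term for errors in the probability estimates. Here $a=1$ in multi-class and $a=m$ in multi-label classification.

In this paper, we determine how far this bound can be improved. A related result in scheduling (Neely, 2020) suggests that the order $\ln n/n$ is unavoidable, so the question concerns the leading constant. Such constants are usually computed by linearizing around a regular optimum. That is not enough for a minimax statement. The conditional probabilities may have atoms, gaps or near-ties at any scale, and the worst distribution may change with $n$. We show that the additional cost of all such irregularities telescopes over time.

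Our results are as follows:

- We prove that a re-solving algorithm has regret at most $\frac{Mv}{8}\frac{\ln n}{n}+O\big(\frac{Ma\ln 2m}{n}\big)$ for every distribution and every $n$. Here $v=2m/3$ in multi-label and $v<1$ in multi-class classification.
- We prove a lower bound for all algorithms. It matches the leading constant for every $m\ge3$ labels, and for multi-class metrics that depend on the diagonal. For general multi-class metrics it matches up to a factor $1+1/m$.
- We construct a distribution on which both versions of OMMA have nearly twice the minimax constant, while the constant of re-solving is arbitrarily small.

**Related work.** The rate $O(\ln n/n)$ for smooth concave functions of a time average is also known in online stochastic convex programming (Agrawal and Devanur, 2015) and in opportunistic scheduling (Neely, 2017). The closest lower bound is that of Neely (2020). He proves $\Omega(\ln n/n)$ for a two-user scheduling system by a reduction to Bernoulli estimation, which gives the order but not the constant. Our lower bound is also a reduction to estimation. It uses the van Trees inequality, as Li and Ye (2019) do for online linear programming.

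Kotłowski et al. (2026) extend the guarantee of OMMA to a hindsight benchmark and to its label-free version with inexact probabilities, keeping the leading term $Ma\ln n/n$. Their lower bound concerns the population regret of linear-fractional metrics.

The design of our algorithm is due to Kesselheim et al. (2014), who treat online packing by solving the offline problem on all requests seen so far and rounding the part that belongs to the current one. We also borrow their use of exchangeability. Other re-solving methods attain logarithmic or polylogarithmic cumulative regret under growth conditions (Ma et al., 2022) or for generalized means (Yang et al., 2026). Our contribution is the distribution-free analysis with the exact constant, and the matching constructions.

## 2 Problem Setup

We use the protocol of Kotłowski et al. (2024). Pairs $(x_t,y_t)$ are drawn i.i.d. from an unknown $\mathbb P$, and $\eta(x)=\mathbb E[y\mid x]$. In round $t$ the algorithm sees $x_t$ and an estimate $\hat\eta(x_t)$ from a conditional probability estimator (CPE), predicts $\hat y_t$, and then sees $y_t$. We take the CPE to be fixed before the sequence starts, and call it *exact* if $\hat\eta=\eta$.

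In multi-class classification, $y$ and $\hat y$ are one-hot vectors of length $m\ge2$, and $C(y,\hat y)=y\hat y^\top$. In multi-label classification they range over $\{0,1\}^m$, and $C(y,\hat y)$ consists of the $m$ blocks $(1-y_j,y_j)^\top(1-\hat y_j,\hat y_j)$. We treat confusion matrices as vectors in $\mathbb R^d$, with $d=m^2$ or $d=4m$, under the Euclidean norm.

The same formulas define $C(\eta,q)$ for $q$ in the convex hull $\mathcal Q$ of the allowed predictions. Put $(a,b)=(1,1)$ in the multi-class case and $(a,b)=(m,\sqrt2)$ in the multi-label case. These matrices have squared norms at most $a$ and squared distances at most $2a$, and
$$\|C(\eta,q)-C(\eta',q)\|\le b\|\eta-\eta'\|.\tag{1}$$

**Regret.** Let $C_n=\frac1n\sum_t C(y_t,\hat y_t)$. For a utility $\psi$, the regret against the best classifier $h$ is
$$R_n=\sup_h\mathbb E\,\psi\Big(\frac1n\sum_t C(y_t,h(x_t))\Big)-\mathbb E\,\psi(C_n).$$
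The matrices $\mathbb E\,C(\eta(x),q(x))$, for measurable $\mathcal Q$-valued rules $q$, form a compact convex set. Let $\psi^\star$ be the maximum of $\psi$ on this set. For concave $\psi$, Jensen's inequality gives
$$R_n\le\psi^\star-\mathbb E\,\psi(C_n).\tag{2}$$
The empirical matrix of a fixed classifier has total variance at most $a/n$. Hence, if $\psi$ is $M$-smooth and a deterministic classifier attains $\psi^\star$,
$$R_n\ge\psi^\star-\mathbb E\,\psi(C_n)-\frac{Ma}{2n}.\tag{3}$$

OMMA predicts $\arg\max_{\hat y}\nabla\psi(C_{t-1})\cdot C(\hat\eta(x_t),\hat y)$. Its variant OMMA$(\hat\eta)$ builds $C_{t-1}$ from the estimates $\hat\eta(x_s)$ in place of the labels.

## 3 The algorithm

We call the following method the Re-solving Metric Maximization Algorithm (RMMA).

> **Algorithm 1 (RMMA).** For $t=1,2,\dots$:
> 1. Receive and store $\hat\eta(x_t)$.
> 2. Let $(q_{t,1},\dots,q_{t,t})\in\mathcal Q^t$ be the minimum-norm maximizer of $\psi\big(\frac1t\sum_{i\le t}C(\hat\eta(x_i),q_i)\big)$.
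> 3. Predict a random $\hat y_t$ with mean $q_{t,t}$.

For concave $\psi$ the maximizers form a compact convex set. The solution in step 2 is therefore unique, and permuting the instances permutes it in the same way. Write $\hat C_t$ for the optimal matrix in step 2. By first-order optimality, $\hat y_t$ maximizes $\nabla\psi(\hat C_t)\cdot C(\hat\eta(x_t),\hat y)$. So RMMA is a cost-sensitive rule like OMMA, with the gradient taken at the matrix that is best in hindsight.

**Motivation.** This paragraph is informal. Suppose that a single direction matters, and that each instance adds noise of variance $\sigma^2$ along it. Suppose also that changing the costs by $\theta$ moves the expected confusion matrix by $\lambda\theta/M$. Linearization then gives the following coefficients of $\ln n/n$:
$$\text{RMMA: }\ M\sigma^2\frac{\lambda}{2(1+\lambda)^2},\qquad\text{OMMA: }\ M\sigma^2\frac{\lambda}{2(1+2\lambda)}.$$
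The first is largest at $\lambda=1$, where it equals $M\sigma^2/8$. The second increases to $M\sigma^2/4$. When $\lambda$ is large, the optimal costs are easy to estimate, but OMMA keeps moving its costs to cancel each new fluctuation of its confusion matrix.

## 4 Theoretical analysis

**Assumption 4.1.** The utility $\psi:\mathbb R^d\to\mathbb R$ is concave and $L$-Lipschitz, and its gradient is $M$-Lipschitz.

Kotłowski et al. (2024) require these properties only on achievable confusion matrices. Our upper bound uses them on all of $\mathbb R^d$. Our lower bounds hold under either reading.

The results are stated in terms of two constants:

| Setting | $\underline v$ | $\overline v$ |
|---|---|---|
| Multi-label, $m\ge3$ | $2m/3$ | $2m/3$ |
| Multi-class, $\psi$ depends only on the diagonal | $1-1/m$ | $1-1/m$ |
| Multi-class, general $\psi$ | $1-1/m$ | $1-1/m^2$ |

**Theorem 4.2.** *There is an absolute constant $K$ such that, under Assumption 4.1, for every distribution and every $n$, RMMA satisfies*
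$$R_n\le\frac{M\overline v\ln n}{8n}+\frac{KMa\ln(2m)}{n}+2bL\,\mathbb E\|\eta(x)-\hat\eta(x)\|.$$
*The first two terms may also be replaced by $\frac{M\overline v(1+\ln n)}{4n}+\frac{5Ma}{n}$. In the multi-label case both bounds hold for all $m\ge1$.*

**Theorem 4.3.** *In each setting of the table and for all $L,M,\varepsilon>0$, there are a utility satisfying Assumption 4.1 and distributions $\{\mathbb P_\theta\}$ with a common $\eta$ such that*
$$\liminf_{n\to\infty}\frac{n}{\ln n}\ \inf_{\rm alg}\ \sup_\theta R_n\ \ge\ (1-\varepsilon)\frac{M\underline v}{8}.$$
*The infimum is over all randomized algorithms, which may know $\psi$, $\eta$, $n$ and the family.*

The proofs are in Appendices A and B. The utility in Theorem 4.3 is a weighted accuracy minus a Huber penalty, and correcting a prediction always increases it.

Define the minimax regret $\mathcal R_n=\sup_\psi\inf_{\rm alg}\sup_{\mathbb P}R_n$, where the CPE is exact and $\psi$ satisfies Assumption 4.1 with fixed $L,M>0$. The two theorems give our main result.

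**Corollary 4.4.** *In multi-label classification with $m\ge3$,*
$$\mathcal R_n=(1+o(1))\,\frac{Mm}{12}\,\frac{\ln n}{n}.$$
*In multi-class classification, all limit points of $n\mathcal R_n/\ln n$ lie between $\frac M8(1-\frac1m)$ and $\frac M8(1-\frac1{m^2})$. For utilities of the diagonal the limit exists and equals $\frac M8(1-\frac1m)$.*

*Remark 4.5 (Why summing over time matters).* After normalization, the proof charges round $t$ approximately $\mathbb E\,\Lambda(Z/\sqrt t)$. Here $Z$ is Gaussian and $\Lambda=V-\frac12\|\nabla V\|^2$ for a convex, 1-smooth function $V$ determined by the problem. A single charge can exceed $\mathbb E\|Z\|^2/(8t)$. For example, if $V$ is the Huber function with threshold $0.6$, then $\Lambda(z)=0.6(|z|-0.6)_+$, whose mean under a standard normal is about $0.20$. Lemma A.4 shows that the excess over $1/8$ is bounded by the time derivative of a bounded function.

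*Remark 4.6 (Hindsight benchmark).* The expected-test-utility benchmark of Kotłowski et al. (2026) is at least the benchmark in $R_n$ and, by their Theorem 3.2, at most $\psi^\star$. We prove the upper bounds against $\psi^\star$, so all our results hold for their regret as well.

## 5 The regret of OMMA

The gap between Corollary 4.4 and the known bound for OMMA cannot be closed by a better analysis of that algorithm.

**Theorem 5.1.** *In each setting of the table and for all $L,M,\varepsilon>0$, there are a utility satisfying Assumption 4.1 and a single distribution on which, with an exact CPE,*
$$\liminf_{n\to\infty}\frac{nR_n}{\ln n}\ge(1-\varepsilon)\frac{M\underline v}{4}\quad\text{for OMMA and OMMA}(\hat\eta),$$
$$\limsup_{n\to\infty}\frac{nR_n}{\ln n}\le\varepsilon\quad\text{for RMMA}.$$

The proof is in Appendix C. Wherever $\underline v=\overline v$, the worst-case constant of OMMA is thus at least twice the minimax constant. On individual distributions, the ratio between the constants of OMMA and RMMA is unbounded.

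## 6 Discussion

RMMA never uses the labels, whereas Theorem 4.3 allows them. With an exact CPE, label feedback therefore does not change the minimax constants that we have determined.

RMMA gives up some advantages of OMMA. It stores the past estimates, solves a convex program in each round and randomizes, and our analysis needs a fixed CPE. We do not know whether the optimal constant can be attained with memory comparable to one confusion matrix.

Small gaps also remain for general multi-class utilities and for $m\le2$ labels. Binary classification can be viewed as having two classes or one label, so its constant lies between $M/16$ and $M/12$.

## Appendix A. Proof of Theorem 4.2

Throughout, $K$ denotes an absolute constant that may change from line to line.

### A.1 Reductions

Write $c(x,q)=C(\hat\eta(x),q)$, $\tilde c_t=c(x_t,q_{t,t})$ and $\tilde C=\frac1n\sum_t\tilde c_t$. Let $e=\mathbb E\|\eta(x)-\hat\eta(x)\|$.

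Given the inputs, the matrices $C(y_t,\hat y_t)$ are independent with means $C(\eta(x_t),q_{t,t})$. Smoothness and (1) give
$$\mathbb E\,\psi(C_n)\ge\mathbb E\,\psi(\tilde C)-\frac{Ma}{2n}-bLe.$$
By (1), replacing $\eta$ with $\hat\eta$ changes $\psi^\star$ by at most $bLe$. In view of (2), at the cost of $\frac{Ma}{2n}+2bLe$ we may assume $\hat\eta=\eta$ and bound $\psi^\star-\mathbb E\,\psi(\tilde C)$.

In Sections A.2–A.4 we replace $c$ by $c/\sqrt{2a}$ and $\psi(z)$ by $\psi(\sqrt{2a}\,z)/(2aM)$. This does not change the algorithm. Now $\psi$ is 1-smooth, $\|c\|^2\le\frac12$, and any two values of $c$ are at distance at most 1.

Fix any rule $q^\star$ that attains $\psi^\star$, and put
$$c^\star(x)=c(x,q^\star(x)),\qquad C^\star=\mathbb E\,c^\star(x),\qquad g^\star=\nabla\psi(C^\star),$$
$$\sigma^2=\mathbb E\|c^\star(x)-C^\star\|^2\le\tfrac12,\qquad\xi_t=\frac1t\sum_{i\le t}c^\star(x_i)-C^\star.$$

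### A.2 A dual bound on the regret

The function $B(w)=\psi^\star+g^\star\cdot w-\psi(C^\star+w)$ is convex, 1-smooth and nonnegative, with $B(0)=0$. Its convex conjugate $J$, which may take the value $+\infty$, is therefore 1-strongly convex, with $J(0)=0$ and $J(\rho)\ge\frac12\|\rho\|^2$. Define
$$\beta(x,\rho)=\max_{q\in\mathcal Q}\ (g^\star-\rho)\cdot\big(c(x,q)-c^\star(x)\big).$$
This is nonnegative, convex and 1-Lipschitz in $\rho$. First-order optimality of $q^\star$ gives $\mathbb E\,\beta(x,0)\le0$, so $\beta(x,0)=0$ almost surely. Let
$$Q_t=\frac1t\sum_{i\le t}\beta(x_i,\cdot),\qquad Q=\mathbb E\,\beta(x,\cdot),$$
and let $V_t$ and $V$ be the conjugates of $J+Q_t$ and $J+Q$. Finally, put
$$\Lambda_t=V_t-\tfrac12\|\nabla V_t\|^2,\qquad\Lambda=V-\tfrac12\|\nabla V\|^2.$$

The function $V$ is convex and 1-smooth, with $V(0)=0$ and $\nabla V(0)=0$. For $\rho=\nabla V(z)$, smoothness gives $0\le V(z-\rho)\le\Lambda(z)$. Also $V(z)=\rho\cdot z-(J+Q)(\rho)\le\rho\cdot z-\frac12\|\rho\|^2$. Hence
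$$\|\nabla V(z)\|\le\|z\|,\qquad0\le V(z)\le\tfrac12\|z\|^2,\qquad0\le\Lambda(z)\le\tfrac14\|z\|^2.\tag{4}$$
The same holds for $V_t$ and $\Lambda_t$.

**Lemma A.1.** *Let $\rho_t=g^\star-\nabla\psi(\hat C_t)$. Then $\rho_t=\nabla V_t(\xi_t)$ and $V_t(\xi_t)=\psi^\star+g^\star\cdot\xi_t-\psi(\hat C_t)$.*

*Proof.* Put $w=\hat C_t-C^\star$. For every $\rho$,
$$J(\rho)\ge\rho\cdot w-B(w),\qquad Q_t(\rho)\ge(g^\star-\rho)\cdot(w-\xi_t).$$
Adding these gives $\rho\cdot\xi_t-(J+Q_t)(\rho)\le\psi^\star+g^\star\cdot\xi_t-\psi(\hat C_t)$. At $\rho=\rho_t=\nabla B(w)$, the first inequality is tight by the definition of the conjugate. The second is tight by first-order optimality in step 2 of RMMA. So $\rho_t$ is the maximizer in the definition of $V_t(\xi_t)$. ∎

**Lemma A.2.** $\ n\big(\psi^\star-\mathbb E\,\psi(\tilde C)\big)\le\sum_{t\le n}\mathbb E\,\Lambda_t(\xi_t)+\frac94$.

*Proof.* Let $\zeta=\frac1n\sum_t(\tilde c_t-\hat C_t)$. For $i\le s$, swapping $x_i$ and $x_s$ preserves the law of the inputs and turns $\tilde c_s$ into $c(x_i,q_{s,i})$. It leaves $\hat C_s$ unchanged, as well as $\tilde c_t$ and $\hat C_t$ for all $t>s$. Averaging over $i\le s$ shows that the differences $\tilde c_s-\hat C_s$ are centered and mutually orthogonal, with second moments at most $\frac12$. Thus $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le\frac1{2n}$.

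Every concave 1-smooth function on $\mathbb R^d$ satisfies
$$\psi(z)\le\psi(z')+\nabla\psi(z')\cdot(z-z')-\tfrac12\|\nabla\psi(z)-\nabla\psi(z')\|^2.$$
Take $z=\hat C_t$ and $z'=\tilde C$, and average over $t$. With $\rho=g^\star-\nabla\psi(\tilde C)$ and $\bar\rho=\frac1n\sum_t\rho_t$, this gives
$$\frac1n\sum_t\Big(\psi(\hat C_t)+\tfrac12\|\rho_t\|^2\Big)\le\psi(\tilde C)-g^\star\cdot\zeta+\rho\cdot(\zeta+\bar\rho)-\tfrac12\|\rho\|^2\le\psi(\tilde C)-g^\star\cdot\zeta+\tfrac12\|\zeta+\bar\rho\|^2.$$
By Lemma A.1 and $\mathbb E\xi_t=0$, the left side has expectation $\psi^\star-\frac1n\sum_t\mathbb E\Lambda_t(\xi_t)$. Since $\|\rho_t\|\le\|\xi_t\|$, the $L^2$ norm of $\bar\rho$ is at most $\frac1n\sum_t\sigma/\sqrt t\le2/\sqrt{2n}$. Hence $\mathbb E\|\zeta+\bar\rho\|^2\le\frac9{2n}$. ∎

By (4), $\mathbb E\Lambda_t(\xi_t)\le\sigma^2/(4t)$, so
$$n\big(\psi^\star-\mathbb E\,\psi(\tilde C)\big)\le\frac{\sigma^2}{4}(1+\ln n)+\frac94.\tag{5}$$
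The next two sections halve the leading constant.

### A.3 Replacing $\Lambda_t$ by a deterministic function

**Lemma A.3.** *With $\ell=\ln(3t)$, we have $\mathbb E|\Lambda_t(\xi_t)-\Lambda(\xi_t)|\le Kd\,\ell^{3/2}t^{-9/8}$.*

*Proof.* Put $r=2\sqrt{\ell/t}$ and $\kappa=r(d+2)\ell/t$. We have $\mathbb E\|\xi_t\|\le r/2$, and changing one input changes $\xi_t$ by at most $1/t$. By McDiarmid's inequality, $\|\xi_t\|\le r$ except with probability at most $(3t)^{-2}$.

Take an $(r/t)$-net of the ball $\|\rho\|\le r$ with at most $(3t)^d$ points. On this ball $0\le\beta(x,\rho)\le r$, so the variance of $\beta(x,\rho)$ is at most $rQ(\rho)$. By Bernstein's inequality and a union bound, $|Q_t-Q|\le\sqrt{2\kappa Q}+\kappa$ on the net, except with probability at most $2(3t)^{-2}$. Both functions are 1-Lipschitz and $r/t\le\kappa$. On the whole ball we therefore get
$$|Q_t-Q|\le\sqrt{2\kappa Q}+5\kappa,\qquad\text{and hence}\qquad Q\le2Q_t+12\kappa.\tag{6}$$

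Suppose that both events hold, and let $\rho'=\nabla V(\xi_t)$. By (4), $\rho_t$ and $\rho'$ lie in the ball. Since $V$ and $J$ are nonnegative, $Q(\rho')\le\rho'\cdot\xi_t\le r^2$. Likewise $Q_t(\rho_t)\le r^2$. By (6), at both points we have $Q\le2r^2+12\kappa$ and
$$|Q_t-Q|\le\Delta:=2r\sqrt\kappa+10\kappa\le Kd\,\ell^{3/2}t^{-5/4}.$$

The points $\rho_t$ and $\rho'$ maximize two 1-strongly concave functions that differ by $Q_t-Q$. It follows that $|V_t(\xi_t)-V(\xi_t)|\le\Delta$. Adding the two strong concavity inequalities gives $\|\rho_t-\rho'\|^2\le2\Delta$. Thus
$$|\Lambda_t(\xi_t)-\Lambda(\xi_t)|\le\Delta+r\sqrt{2\Delta}\le Kd\,\ell^{3/2}t^{-9/8}.$$
On the exceptional events the difference is at most $\frac14$ by (4). ∎

### A.4 Telescoping along rays

**Lemma A.4.** *For every $z\in\mathbb R^d$ and $0<s_0<s_1$,*
$$\int_{s_0}^{s_1}\Lambda(z/\sqrt s)\,ds\le\|z\|^2\Big(\frac18\ln\frac{s_1}{s_0}+\frac12\Big).$$

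*Proof.* Put $w=z/\sqrt s$ and $\phi(s)=sV(z/\sqrt s)$. Then $\phi'(s)=V(w)-\frac12w\cdot\nabla V(w)$. Completing the square,
$$\Lambda(w)=\phi'(s)+\frac{\|z\|^2}{8s}-\frac12\Big\|\nabla V(w)-\frac w2\Big\|^2.$$
Drop the last term, integrate, and use $0\le\phi\le\frac12\|z\|^2$ from (4). ∎

We use Theorem 1.1 of Zhai (2017). It states that if $X_1,\dots,X_t\in\mathbb R^d$ are i.i.d. and centered, with $\|X_i\|\le1$, and $Z$ is a centered Gaussian with the same covariance, then
$$W_2\Big(t^{-1/2}\sum_iX_i,\ Z\Big)\le\frac{5\sqrt d\,(1+\ln t)}{\sqrt t}.$$
Apply this to $X_i=c^\star(x_i)-C^\star$, so that $\mathbb E\|Z\|^2=\sigma^2$. For $s\in[t,t+1]$, it gives a coupling in which $\xi_t-Z/\sqrt s$ has $L^2$ norm at most $6\sqrt d\,\ell/t$.

By (4) and the smoothness of $V$, we have $|\Lambda(z)-\Lambda(z')|\le(\|z\|+\|z'\|)\|z-z'\|$. The Cauchy–Schwarz inequality and Lemma A.3 now yield
$$\mathbb E\,\Lambda_t(\xi_t)\le\int_t^{t+1}\mathbb E\,\Lambda(Z/\sqrt s)\,ds+Kd\,\ell^{3/2}t^{-9/8}.$$

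For $t>d^{16}$, the last term is at most $K\ell^{3/2}t^{-17/16}$, whose sum is an absolute constant. We sum the integrals over these $t$ with Lemma A.4. For $t\le d^{16}$ we use $\mathbb E\Lambda_t(\xi_t)\le\sigma^2/(4t)$. Lemma A.2 then gives
$$n\big(\psi^\star-\mathbb E\,\psi(\tilde C)\big)\le\frac{\sigma^2}{8}\ln n+K\ln(2d).\tag{7}$$

### A.5 The variance of an optimal rule

Return to the original scale. In (5) and (7), the terms with $\sigma^2$ are multiplied by $M$, where $\sigma^2$ now denotes the unscaled variance. The other terms are multiplied by $2aM$. Together with Section A.1, this proves both bounds of Theorem 4.2, provided that some optimal rule has $\sigma^2\le\overline v$.

**Multi-class.** The entries of $C^\star$ sum to 1, so $\sigma^2\le1-\|C^\star\|^2\le1-1/m^2$.

If $\psi$ depends only on the diagonal, run Sections A.2–A.4 with $c$ replaced by its diagonal. This vector lies in the convex hull of $0,e_1,\dots,e_m$. Each of these points has squared distance at most $1-1/m$ from $(1/m,\dots,1/m)$, so $\sigma^2\le1-1/m$.

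**Multi-label.** Fix a label $j$, and put $U=2\eta_j-1$ and $T=2q_j-1$. In a suitable orthonormal basis, block $j$ equals $\frac12(1,U,T,UT)$.

Consider a threshold rule, with $T=1$ for $U>\tau$, $T=-1$ for $U<\tau$, and any $T\in[-1,1]$ at $U=\tau$. Then $(U,T,UT)$ lies in the convex hull of
$$(1,1,1),\qquad(\tau,1,\tau),\qquad(\tau,-1,-\tau),\qquad(-1,-1,1).$$
Their squared distances from $\frac13(1,-1,1)$ are
$$\tfrac83,\qquad2\big(\tau-\tfrac13\big)^2+\tfrac{16}9,\qquad2\tau^2+\tfrac23,\qquad\tfrac83.$$
For $\tau\in[0,1]$ all four are at most $\frac83$, so the block has variance at most $\frac23$. The sign changes $(U,T)\mapsto(-U,-T)$ and $T\mapsto-T$ extend this bound to negative $\tau$ and to decreasing threshold rules.

By the Neyman–Pearson lemma, among rules with a given $\mathbb ET$, the value $\mathbb E[UT]$ is maximized by an increasing threshold rule and minimized by a decreasing one. Some convex combination of these two rules therefore has the same population block as $q_j^\star$. Its variance is at most $\frac23$, because the variance is convex in the rule. Making this replacement for every label gives an optimal rule with $\sigma^2\le2m/3$. ∎

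## Appendix B. Proof of Theorem 4.3

### B.1 Anchors and ties

For $G\in\mathbb R^d$, call a prediction *$G$-optimal at $\eta$* if it maximizes $G\cdot C(\eta,\cdot)$. The construction needs a matrix $G$ and three further ingredients.

1. **Anchors.** These are conditional probability vectors $\eta^1,\dots,\eta^k$, each with a unique $G$-optimal prediction. The resulting confusion matrices $c_1,\dots,c_k$ must be affinely independent. Let $S$ be the span of their differences, $\Pi$ the orthogonal projection onto $S$, $\bar c$ their average, and $v=\frac1k\sum_i\|c_i-\bar c\|^2$.
2. **Ties.** These are finitely many lines $s\mapsto\mu_r+s\omega_r$, which consist of valid conditional probability vectors for small $|s|$. Exactly two predictions are $G$-optimal at $\mu_r$. Along the line, their confusion matrices differ by $D_r+sD_r'$, with $G\cdot D_r=0$ and $\gamma_r:=G\cdot D_r'>0$.
3. **Weights.** These are numbers $w_r>0$ with $\sum_rw_r(\theta\cdot D_r)^2=\|\theta\|^2$ for all $\theta\in S$.

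The anchors will carry almost all the probability mass and supply the noise. The algorithm will incur its regret near the ties.

**Multi-class.** Take $G=I$ and the anchors $e_1,\dots,e_m$. Then $c_i=e_ie_i^\top$, the space $S$ consists of the diagonal matrices with trace zero, and $v=1-1/m$.

For each pair $i<j$, take $\mu=(e_i+e_j)/2$ and $\omega=e_i-e_j$. The predictions $i$ and $j$ tie at $\mu$, with $\gamma=2$ and $\theta\cdot D=(\theta_{ii}-\theta_{jj})/2$. On $S$ we have $\sum_{i<j}(\theta_{ii}-\theta_{jj})^2=m\|\theta\|^2$, so the weights $4/m$ work.

**Multi-label, $m\ge3$.** Fix a small $\delta>0$. Let $E_{y\hat y}$ denote the $2\times2$ matrix with a single 1, in cell $(y,\hat y)$. Let every block of $G$ be $\delta E_{11}+(1-\delta)E_{00}$. The gain from predicting label $j$ is then $\eta_j-(1-\delta)$.

Put $(\pi_0,\pi_1,\pi_2)=(0,1-2\delta,1)$ and define three anchors by $\eta_j^i=\pi_{i+j}$, with indices taken modulo 3. For $r=1,2,3$, take $\mu_r=(1-\delta)e_r$ and $\omega_r=e_r$. The predictions $e_r$ and $0$ tie at $\mu_r$, and $\gamma_r=1$.

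As $\delta\to0$, block $j$ of $c_i$ tends to $E_{00}$, $E_{10}$ or $E_{11}$, according as $i+j\equiv0,1$ or $2$. In the limit the $c_i$ are orthogonal with squared norm $m$. So they are affinely independent for small $\delta$, and $v\to2m/3$.

The matrix $D_r$ is supported on block $r$, where it tends to $E_{11}-E_{10}$. Write $\theta=\sum_i\alpha_ic_i$ with $\sum_i\alpha_i=0$. In the limit,
$$\theta\cdot D_r=\alpha_{2-r}-\alpha_{1-r},\qquad\|\theta\|^2=m\sum_i\alpha_i^2,$$
so the weights $m/3$ work. The three squares $(\alpha_{2-r}-\alpha_{1-r})^2$ form a basis of the quadratic forms on the plane $\sum_i\alpha_i=0$. By continuity, positive weights exist for all small $\delta$.

In both cases we rescale $G$, and with it the $\gamma_r$, so that $\|G\|\le L/2$.

### B.2 The distributions and the utility

Fix $\lambda>0$ and $\epsilon\in(0,\frac12)$. The instance space is the disjoint union of the anchors and the segments $\{\mu_r+s\omega_r:|s|\le s_0\}$, with $\eta(x)=x$. In the multi-label case the labels are independent given $x$.

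Let $\nu$ be the measure with density $\lambda w_r\gamma_r/M$ with respect to $s$ on segment $r$. Choose $s_0$ so small that $\nu$ has total mass $\epsilon_0\le\epsilon$, and that on each segment all other predictions are strictly worse under $G$ than the two tied ones.

For $\theta\in S$, let $h_\theta$ be a $(G+\theta)$-optimal classifier. For small $\theta$, it keeps the same predictions at the anchors and uses only the two tied predictions on each segment. Define
$$\Phi(\theta)=\int\max_{\hat y}\,(G+\theta)\cdot C(x,\hat y)\,d\nu(x).$$
For $\gamma>0$ and $|\alpha|\le\gamma s_0$, we have $\int_{-s_0}^{s_0}(\alpha+\gamma s)_+\,ds=\frac{\alpha^2}{2\gamma}+\alpha s_0+\frac{\gamma s_0^2}2$. Hence, near zero,
$$\Phi(\theta)=(\text{an affine function of }\theta)+\frac{\lambda}{2M}\sum_r\frac{w_r\gamma_r(\theta\cdot D_r)^2}{\gamma_r+\theta\cdot D_r'}.$$
Thus $\Phi$ is smooth near zero, and $\nabla^2\Phi(0)=\frac\lambda MI$ on $S$. Since $\Pi\int C(x,h_\theta(x))\,d\nu$ is a subgradient of $\Phi$, it equals $\nabla\Phi(\theta)$. Put $u(\theta)=\nabla\Phi(\theta)-\nabla\Phi(0)$.

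The map $A\alpha=\sum_i\alpha_ic_i$ is a bijection from $\{\alpha:\sum_i\alpha_i=0\}$ onto $S$. Let $\mathbb P_\theta$ equal $\nu$ on the segments, and let it give anchor $i$ the mass
$$p_i(\theta)=\frac{1-\epsilon_0}{k}-\Big[A^{-1}\big(\theta/M+u(\theta)\big)\Big]_i.$$
Let $C_\theta^\star$ be the population confusion matrix of $h_\theta$ under $\mathbb P_\theta$. By construction,
$$\Pi(C_\theta^\star-C_0^\star)=-\theta/M.\tag{8}$$

The Fisher information of one instance is $\mathcal I(\theta)=\sum_i\nabla p_i\nabla p_i^\top/p_i$. Since $\operatorname{tr}AA^\top=kv$, we get
$$\mathcal I(0)^{-1}=\frac{(1-\epsilon_0)M^2}{k(1+\lambda)^2}AA^\top,\qquad\operatorname{tr}\mathcal I(0)^{-1}=\frac{(1-\epsilon_0)M^2v}{(1+\lambda)^2}.\tag{9}$$

Choose a closed ball $\Theta\subset S$ around zero, of radius $\varrho\le L/2$. Take it so small that on $\Theta$ all the preceding statements hold, all $p_i$ are positive, and
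$$(1-\epsilon)\frac\lambda MI\preceq\nabla^2\Phi(\theta)\preceq(1+\epsilon)\frac\lambda MI,\qquad\mathcal I(\theta)\preceq(1+\epsilon)\mathcal I(0).\tag{10}$$
The utility is
$$\psi(C)=G\cdot C+\min_{\theta\in\Theta}\Big\{\theta\cdot(C-C_0^\star)+\frac{\|\theta\|^2}{2M}\Big\}.$$
It is concave, with gradient
$$\nabla\psi(C)=G+\operatorname{proj}_\Theta\big(-M\,\Pi(C-C_0^\star)\big).\tag{11}$$
So it satisfies Assumption 4.1. In the multi-class case it depends only on the diagonal. For small $\varrho$, correcting a prediction increases $\psi$, because doing so strictly increases $G\cdot C$.

By (8) and (11), $\nabla\psi(C_\theta^\star)=G+\theta$. Hence $h_\theta$ attains $\psi^\star$ under $\mathbb P_\theta$. Concavity gives $\psi^\star-\psi(C_n)\ge(G+\theta)\cdot(C_\theta^\star-C_n)$. Take expectations, discard the nonnegative contribution of the anchors, and use (3). We obtain
$$nR_n\ge\sum_{t\le n}\mathbb E\Big[\Phi(\theta)-(G+\theta)\cdot\int C(x,f_t(x))\,d\nu\Big]-\frac{Ma}2,\tag{12}$$
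where $f_t$ is the algorithm's prediction rule in round $t$, determined by the past and its random seed.

### B.3 Reduction to estimation

Draw $\theta$ from a smooth prior density that is supported inside $\Theta$ and has a finite Fisher information matrix $\mathcal I_{\rm pr}$. Let $\bar\theta_t$ be the posterior mean given $x_1,\dots,x_{t-1}$. The past labels and the seed carry no further information about $\theta$.

The measure $\nu$ does not depend on $\theta$. Conditionally on the past and the seed, the term subtracted inside the brackets in (12) therefore has mean at most $\Phi(\bar\theta_t)$. By (10), the $t$-th summand, averaged over the prior, is at least
$$\mathbb E\big[\Phi(\theta)-\Phi(\bar\theta_t)\big]\ge(1-\epsilon)\frac{\lambda}{2M}\,\mathbb E\|\theta-\bar\theta_t\|^2.$$

The likelihood of $\mathbb P_\theta$ relative to $\mathbb P_0$ is smooth and positive. The matrix van Trees inequality (Van Trees, 1968; see also Gill and Levit, 1995) thus gives
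$$\mathbb E\big[(\theta-\bar\theta_t)(\theta-\bar\theta_t)^\top\big]\succeq\big((t-1)\,\mathbb E\,\mathcal I(\theta)+\mathcal I_{\rm pr}\big)^{-1}.$$
The right side depends neither on the algorithm nor on $n$. Taking traces, using (9) and (10), and summing over $t$, we find
$$\liminf_{n\to\infty}\frac n{\ln n}\inf_{\rm alg}\sup_{\theta\in\Theta}R_n\ge\frac{(1-\epsilon)^2}{1+\epsilon}\cdot\frac{Mv\lambda}{2(1+\lambda)^2}.$$
Take $\lambda=1$ and $\epsilon$ small. In the multi-label case, also take $\delta$ small, so that $v$ is close to $2m/3$. ∎

## Appendix C. Proof of Theorem 5.1

We use the utility of Appendix B and the distribution $\mathbb P_0$, now with a large $\lambda$.

**OMMA.** For $t\ge1$, let $C_t$ be the internal matrix of either version of OMMA. Put
$$W_t=t\,\Pi(C_t-C_0^\star),\qquad\theta_t=\operatorname{proj}_\Theta(-MW_t/t).$$
By (11), the algorithm uses $h_{\theta_t}$ in round $t+1$, up to ties of probability zero. The increment $z=W_{t+1}-W_t$ satisfies
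$$\|z\|^2\le2a,\qquad\mathbb E[z\mid\text{past}]=u(\theta_t),\qquad\mathbb E\big[\|z\|^2\mid\text{past}\big]\ge v':=(1-\epsilon)v.$$
For the last inequality, keep only the anchors and apply Jensen's inequality to the labels.

Let $\lambda'=(1+\epsilon)\lambda$. By (10), $0\le\theta\cdot u(\theta)\le\lambda'\|\theta\|^2/M$ on $\Theta$. The vector $\theta_t$ points opposite to $W_t$ and has norm at most $M\|W_t\|/t$. Therefore
$$-\lambda'\|W_t\|^2/t\le W_t\cdot u(\theta_t)\le0.\tag{13}$$

The left inequality in (13) gives
$$\mathbb E\|W_{t+1}\|^2\ge(1-2\lambda'/t)\,\mathbb E\|W_t\|^2+v'.$$
The sequence $v't/(1+2\lambda')$ satisfies this recursion with equality, and $1-2\lambda'/t\in[0,1]$ for large $t$. Hence
$$\mathbb E\|W_t\|^2\ge\frac{v't}{1+2\lambda'}-O(1).$$

The right inequality in (13) gives $\mathbb E\|W_t\|^2\le2at$. Combined with the expansion
$$\|W_{t+1}\|^4\le\|W_t\|^4+4\|W_t\|^2\,W_t\cdot z+O(\|W_t\|^2+1),$$
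it also gives $\mathbb E\|W_t\|^4=O(t^2)$. With $X=M\|W_t\|/t$, we have $\|\theta_t\|^2=\min(X^2,\varrho^2)\ge X^2-X^4/\varrho^2$. Consequently,
$$\mathbb E\|\theta_t\|^2\ge\frac{M^2v'}{(1+2\lambda')t}-O(t^{-2}).$$

Now apply (12) with $\theta=0$. By (10), the summand for round $t+1$ is
$$\mathbb E\big[\Phi(0)-\Phi(\theta_t)+\theta_t\cdot\nabla\Phi(\theta_t)\big]\ge(1-\epsilon)\frac\lambda{2M}\,\mathbb E\|\theta_t\|^2.$$
Summing over $t$,
$$\liminf_{n\to\infty}\frac{nR_n}{\ln n}\ge(1-\epsilon)^2\frac{Mv\lambda}{2(1+2(1+\epsilon)\lambda)}.\tag{14}$$

**RMMA.** We compute the functions $J$ and $Q$ of Section A.2 with $q^\star=h_0$, first in the original scale. We have $J(\rho)=\|\rho\|^2/(2M)$ on $\Theta$, and $J=+\infty$ elsewhere. For $\rho\in\Theta$, (10) gives
$$Q(\rho)=\Phi(-\rho)-\Phi(0)+\rho\cdot\nabla\Phi(0)\ge(1-\epsilon)\lambda J(\rho).$$
This inequality between $Q$ and $J$ is unaffected by rescaling. In the normalized scale it implies
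$$\Lambda(z)\le V(z)\le\frac{\|z\|^2}{2(1+(1-\epsilon)\lambda)}.$$
Section A.1 and Lemmas A.2 and A.3 then give
$$\limsup_{n\to\infty}\frac{nR_n}{\ln n}\le\frac{Ma}{2(1+(1-\epsilon)\lambda)}.\tag{15}$$

Taking $\epsilon$ and $\delta$ small and $\lambda$ large in (14) and (15) proves the theorem. ∎
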